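# Provably aligning any number of learning agents with a value system at minimum cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** Value alignment; Multi-agent reinforcement learning; Ethical embedding; Liability

## Abstract

An ethical embedding changes the rewards of an environment so that learners comply with a value system. Guarantees are known for one agent with a known objective and for special families of games. This paper gives a guarantee for every finite Markov game, with any number of agents whose objectives are private. The agents learn independently, by regularised methods such as exponential weights, and need not converge. The designer may impose fines only when a joint action violates the value system. We prove that a fine of $(1+o(1))\ln(1/\varepsilon)/((1-\gamma)\varepsilon)$ almost surely keeps the long-run frequency of violations at most $\varepsilon$, where $\gamma$ is the discount factor. This fine does not depend on the number of agents, states, actions or values. It is optimal, including its leading constant, among schemes that leave every agent a way to avoid being fined. Regret bounds alone cannot give this result: against arbitrary no-regret learners, the fine must grow linearly with the number of agents.

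## 1. Introduction

Autonomous agents increasingly share roads, warehouses and markets, and their behaviour should respect the values of the people affected. One way to secure this is to design the environment in which they learn. Rodriguez-Soto et al. [1] do so for a *value system*, a ranking of several moral values. For one agent with a known objective, they prove that suitable reward weights make every optimal policy value-aligned. They motivate this approach by third-party agents, whose preferences and learning algorithms the designer cannot control. They also insist that sanctions be no larger than necessary.

This motivation is strongest when there are many agents, and there a general guarantee is missing. Harm may arise from a combination of individually acceptable actions. The designer does not know what each agent wants. Moreover, independent learners can cycle forever [4], so a statement about equilibria may say nothing about their behaviour. Existing multi-agent embeddings either cover a special family of games [2] or are validated empirically [3]. One could argue that each agent can afford only a few fines, and then sum over the agents. However, the resulting fine is proportional to the size of the population.

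This paper shows that the necessary fine does not grow with the population, and determines its size. We make three contributions.

First, we formalise the ethical embedding problem for many agents with private objectives. We solve it with a *due-care embedding*, modelled on the negligence rule of tort law. Let $H=1/(1-\gamma)$. A fine of $\omega H$ limits the frequency of violations to
$$\varphi(\omega)=\frac{1+\ln\omega}{\omega}.$$
The bound holds at every equilibrium. It also holds along the play of any number of regularised learners, with different regularisers, different learning rates and bandit feedback (Theorem 2). The proof compares the whole population with one fictitious learner, which may let only $\ln\omega$ agents, in expectation, depart from a standard of care.

Second, we prove a matching lower bound. No scheme with avoidable fines can guarantee a frequency below $(\ln\omega)/\omega$ in all games (Theorem 3).

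Third, we show that the learning algorithm matters. Against agents known only to have no regret, the necessary fine can be linear in their number (Theorem 4). For every one-state game, we find its exact asymptotic size against such agents when they can exchange signals (Theorem 5).

For illustration, a fine of $764H$ holds a fleet of regularised learners of any size to 1% of violations. For $N$ arbitrary no-regret learners, the same guarantee can require a fine of $49N-1$.

Section 2 gives the background and Section 3 formalises the problem. Section 4 presents the embedding and its guarantee, and Section 5 proves the lower bounds. Sections 6 and 7 discuss related work and open questions.

## 2. Background

### 2.1. Multi-valued Markov games

As in [1], each moral value is represented by a reward function, and an agent's own objective represents the value of achievement. We consider the moral values that rank above achievement. Formally:

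**Definition 1 (Multi-valued Markov game).** A multi-valued Markov game consists of $N$ agents, a finite state set $S$, finite action sets $A_i$ with product $A$, a transition function $T$, a discount factor $\gamma\in[0,1)$, and moral rewards $R_1,\dots,R_n:S\times A\to\mathbb R$ in decreasing order of priority. Each agent also has a *private objective* $u_i:S\times A\to[0,1]$, unknown to the designer.

Aligned joint actions are found by optimising the values in order, as is usual in lexicographic reinforcement learning [5].

**Definition 2 (Violation).** Let $M_0(s)=A$. For $j\ge1$, consider the Markov decision process (MDP) with reward $R_j$ and action sets $M_{j-1}(s)$, and let $M_j(s)$ be its optimal actions at $s$. A joint action is *aligned* at $s$ if it belongs to $M_n(s)$. It is a *$j$-violation* if it lies outside $M_j(s)$.

Thus a $j$-violation compromises one of the $j$ most preferred values. A stationary joint policy is lexicographically optimal from every state exactly when it uses only aligned actions.

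### 2.2. Independent reinforcement learning

At each step, the agents observe the state and draw their actions independently given the past. The past includes the current state and any randomness shared earlier. Agent $i$ then receives a scalar reward $r_i(s,a)$. An *equilibrium* is a profile of stationary policies, each optimal from every state against the others.

Our main learners follow the regularised leader [6] at each state and evaluate successor states with a critic. Below, $k$ counts the visits to a fixed state $s$. All objects may depend on $s$, and norms are Euclidean.

**Definition 3 (Regularised learner).** Agent $i$ is a regularised learner if the following hold at every state.

1. *Choice.* The agent keeps scores $Z_{i,k}\in\mathbb R^{A_i}$, with $Z_{i,1}=0$, and computes
$$y_{i,k}=\arg\max_{y\in\Delta(A_i)}\ \langle Z_{i,k},y\rangle-h_i(y)/\eta_{i,k}.$$
Here $h_i(y)=\sum_b h_{ib}(y(b))\ge0$, and each $h_{ib}(z)-z^2/2$ is continuous and convex on $[0,1]$. The agent plays a distribution $x_{i,k}$ within total variation distance $\xi_{i,k}$ of $y_{i,k}$.
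2. *Update.* The agent holds a critic $V_{i,k}:S\to[0,H]$, determined by the past in any way. Let $g_{i,k}(b)$ be the expectation of $r_i+\gamma V_{i,k}(s')$ when it plays $b$ against the others' current distributions. Then $Z_{i,k+1}=Z_{i,k}+\hat g_{i,k}$, where, given the past, $\mathbb E\,\hat g_{i,k}=g_{i,k}$ and $\mathbb E\|\hat g_{i,k}\|^2\le\sigma_{i,k}^2$.
3. *Rates.* The sequences $\eta,\xi,\sigma$ are deterministic, $\eta_{i,k}>0$ is non-increasing, and
$$k\eta_{i,k}\to\infty,\qquad \xi_{i,k}\to0,\qquad \sum_k\eta_{i,k}\sigma_{i,k}^2/k<\infty.$$

Up to additive constants, $h_{ib}(z)=z\ln z$ gives exponential weights, $z^2/2$ gives lazy projected gradient ascent, and $-4\sqrt z$ gives Tsallis regularisation.

An agent need not observe the others. It can play $x=(1-\xi)y+\xi\cdot\text{uniform}$ and use the importance-weighted estimate [7]
$$\hat g(b)=\mathbf 1[a_i=b]\,\frac{r_i+\gamma V(s')}{x(b)}.$$
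Then $\sigma_k^2=O(1/\xi_k)$, so $\eta_k=k^{-2/3}$ and $\xi_k=k^{-1/3}$ are admissible.

We use two classical facts [8]. If martingale differences satisfy $\sum_k\mathbb EX_k^2/k^2<\infty$, then $\sum_{k\le K}X_k=o(K)$ almost surely. If $\sum_k c_k/k$ converges, then $\sum_{k\le K}c_k=o(K)$ (Kronecker's lemma).

## 3. Formalisation of the multi-agent ethical embedding problem

The designer influences the agents by fining violations. Formally:

**Definition 4 (Sanction scheme).** A scheme with *cap* $W$ is a family of fines $f_i:S\times A\to[0,W]$ that vanish on aligned joint actions. Agent $i$ receives $r_i=u_i-f_i$. The scheme is *avoidable* if, at every state, every agent has an action that is never fined, whatever the others do.

**Problem 1.** Given a game and tolerances $0<\varepsilon_1\le\dots\le\varepsilon_n<1$, find a scheme with the following property. For all private objectives, all regularised learners and all $j$, the upper limiting frequency of $j$-violations is almost surely at most $\varepsilon_j$.

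Giving every agent the same weighted moral reward does not solve this problem.

**Example 1.** Two approaching cars each keep left or right, and collide if their choices differ. Suppose that they have no private preference and that both are fined $W$ for a collision. Uniformly random driving is then an equilibrium for every $W$. Exponential weights with exact feedback stays there forever, and the cars collide half of the time.

### 3.1. Solvability of the problem

Let $W^*(\varepsilon)$ be the infimum of the caps with which an avoidable scheme solves Problem 1, with all tolerances equal to $\varepsilon$, in every game with discount factor $\gamma$. The function $\varphi$ decreases from $1$ to $0$ on $[1,\infty)$, and we write $\varphi^{-1}$ for its inverse there.

**Theorem 1.** *Problem 1 is always solvable. Moreover, for $0<\varepsilon<1/e$,*
$$H\,\frac{\ln(1/\varepsilon)}{\varepsilon}\ \le\ W^*(\varepsilon)\ \le\ H\varphi^{-1}(\varepsilon),$$
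*and the ratio of the two bounds tends to $1$ as $\varepsilon\to0$.*

The proof occupies Section 4 and Section 5.1.

### 3.2. Why aligned behaviour is not fined

A designer could force one joint policy by fining every departure from it. This would disregard achievement, which is part of the value system: only the agents know which aligned behaviours serve their objectives. It would also break the principle of [1] that negative ethical rewards are reserved for misaligned actions. Definition 4 therefore leaves the agents free to adopt any aligned behaviour.

Avoidability is a further fairness requirement. It says that no agent can be forced to pay because of what others do.

## 4. Solving the multi-agent ethical embedding problem

We define the embedding in Section 4.1. Section 4.2 bounds the probability of a violation at one step, and Section 4.3 controls that bound over time. Section 4.4 assembles the algorithm and its guarantee.

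### 4.1. The due-care embedding

A *standard of care* consists of non-empty sets $O_i(s)\subseteq A_i$ with $\prod_iO_i(s)\subseteq M_n(s)$. One always exists, since the components of a single aligned joint action will do. Agent $i$ *departs* from the standard if $a_i\notin O_i(s)$.

**Definition 5 (Due-care embedding).** Fix a standard of care and weights $w_1\ge\dots\ge w_n>H$. If $a$ is not aligned at $s$, let $j$ be the least index with $a\notin M_j(s)$, and fine every departing agent $w_j$. No other fines are imposed.

This scheme is avoidable, and a $j$-violation costs each departing agent at least $w_j$.

**Example 2.** In Example 1, let the standard be to keep right. Two cars that both keep left pay nothing. After a collision, the car that kept left pays.

### 4.2. Bounding violations with a few agents

Every violation involves a departing agent, but there may be very many departures. The next lemma shows that it suffices to examine a small sample of them. We fix a state and omit it from the notation.

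**Lemma 1.** *Let $I$ be a set of agents, and let $B$ be a set of joint actions in each of which some agent of $I$ departs. Let the actions $a_i\sim x_i$ be independent, and put $p_i(b)=\Pr[(b,a_{-i})\in B]$.*

*For $i\in I$, let $y_i$ be within total variation distance $\xi_i$ of $x_i$, and let $0\le z_i(b)\le y_i(b)$ for $b\notin O_i$. Suppose that either $z_i(b)=y_i(b)$ for all these $i$ and $b$, or the $z_i(b)$ sum to $L$. Then*
$$\Pr[a\in B]\le\sum_{i\in I}\sum_{b\notin O_i}z_i(b)p_i(b)+e^{-L}+\sum_{i\in I}\xi_i.$$

**Proof.** Independently for each $i\in I$, couple $a_i$ with $a_i'\sim y_i$ so that they differ with probability at most $\xi_i$. If $a'_i=b\notin O_i$, *mark* agent $i$ with probability $z_i(b)/y_i(b)$. The event $a\in B$ is covered by three events.

1. Some $a_i$ differs from $a'_i$. This has probability at most $\sum_i\xi_i$.
2. We have $a\in B$, and some marked agent has $a_i=a_i'=b$. For given $i$ and $b$, independence bounds the probability by $z_i(b)p_i(b)$.
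3. We have $a\in B$, all $a_i=a'_i$, and nobody is marked.

In the first case of the hypothesis every departure is marked, so the third event is impossible. In the second case its probability is at most $\prod_i\bigl(1-\sum_bz_i(b)\bigr)\le e^{-L}$. ∎

### 4.3. The shadow learner

At an equilibrium, every departure in use has a small $p_i(b)$. During learning this is false, and different agents may cause violations at different times. We must therefore choose the sample in Lemma 1 so that it responds to fines as a learner would.

Let $I$ be the set of regularised learners, and fix a state. For $y\in\prod_{i\in I}\Delta(A_i)$, define
$$F_k(y)=\sum_{i\in I}\Bigl(\langle Z_{i,k},y_i\rangle-\frac{h_i(y_i)}{\eta_{i,k}}\Bigr),\qquad d(y)=\sum_{i\in I}y_i(A_i\setminus O_i).$$
The learners' profile $y_k$ is the unique maximiser of $F_k$, and $d(y)$ is the expected number of departures.

**Definition 6 (Shadow learner).** For $L\ge0$, the shadow profile $y_k^L$ is the unique maximiser of $F_k$ subject to $d(y)\le L$.

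Shadow profiles are computed from the real agents' scores, but they are never played. They have the properties that Lemma 1 needs.

**Lemma 2.** *For every $k$:*

1. *Either $y_k^L=y_k$ or $d(y_k^L)=L$.*
2. *$y^L_{i,k}(b)\le y_{i,k}(b)$ for $b\notin O_i$.*
3. *$y^L_{i,k}(b)\le y^0_{i,k}(b)$ for $b\in O_i$.*

**Proof.** If $d(y_k^L)<L$, then $y_k^L$ is a local maximiser of the concave function $F_k$ on the whole product of simplices. Hence it equals $y_k$.

The other parts use an exchange argument. Suppose that profiles $z,z'$ satisfy $z_i(b)>z'_i(b)$. Then $z_i(c)<z'_i(c)$ for some $c$. Move a small mass from $b$ to $c$ in $z_i$, and the same mass from $c$ to $b$ in $z_i'$. Since $F_k$ is a sum of strictly concave functions of single coordinates, $F_k(z)+F_k(z')$ strictly increases.

If part 2 fails, take $z=y_k^L$ and $z'=y_k$. Since $b\notin O_i$, the move does not increase $d(z)$. Both new profiles are therefore feasible for their respective problems, contradicting optimality.

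If part 3 fails, take $z=y_k^L$ and $z'=y_k^0$. Since $z'_i(c)>0$, we have $c\in O_i$. Neither move changes $d$, and we reach the same contradiction. ∎

Next, we show that the shadow learner earns almost as much as one that never departs. Write $\Delta_k=y_k^L-y_k^0$ and $\bar h_i=\max h_i$.

**Lemma 3.** *For every $K$ and every sequence of estimates,*
$$-\sum_{k\le K}\langle\hat g_k,\Delta_k\rangle\ \le\ E_K:=\sum_{i\in I}\Bigl(\frac{\bar h_i}{\eta_{i,K+1}}+\frac12\sum_{k\le K}\eta_{i,k}\|\hat g_{i,k}\|^2\Bigr).$$

**Proof.** Put $D_k=F_k(y_k^L)-F_k(y_k^0)$. Then $D_k\ge0$ and $D_1\le\sum_i\bar h_i/\eta_{i,1}$.

By strong concavity, every $y$ with $d(y)\le L$ satisfies
$$F_k(y)\le F_k(y_k^L)-\sum_i\frac{\|y_i-y^L_{i,k}\|^2}{2\eta_{i,k}}.$$
Also $F_{k+1}(y)\le F_k(y)+\langle\hat g_k,y\rangle$, because $h_i\ge0$ and the rates do not increase. Take $y=y_{k+1}^L$ and use $\langle g,v\rangle-\|v\|^2/(2\eta)\le\eta\|g\|^2/2$. This gives
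$$F_{k+1}(y^L_{k+1})\le F_k(y_k^L)+\langle\hat g_k,y_k^L\rangle+\frac12\sum_i\eta_{i,k}\|\hat g_{i,k}\|^2.\tag{1}$$
In the other direction,
$$F_{k+1}(y^0_{k+1})\ge F_{k+1}(y^0_k)\ge F_k(y_k^0)+\langle\hat g_k,y_k^0\rangle-\sum_i\bar h_i\Bigl(\frac1{\eta_{i,k+1}}-\frac1{\eta_{i,k}}\Bigr).\tag{2}$$
Subtracting (2) from (1) and summing yields $0\le D_{K+1}\le\sum_{k\le K}\langle\hat g_k,\Delta_k\rangle+E_K$. ∎

### 4.4. An algorithm for designing multi-agent ethical environments

**Algorithm 1** Due-care embedding.

**Input:** a multi-valued Markov game, without private objectives, and tolerances $\varepsilon_1\le\dots\le\varepsilon_n$.

1. Compute $M_1,\dots,M_n$ by solving $n$ single-objective MDPs.
2. Choose any standard of care.
3. Set $w_j=H\varphi^{-1}(\varepsilon_j)$ for each $j$.
4. **return** the scheme of Definition 5.

The guarantee also tolerates agents outside Definition 3. Call an agent *solvent* if the upper limit of its average fine per step is almost surely at most $H$. This is a weak condition, because an agent that follows the standard pays nothing and earns a non-negative reward.

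**Theorem 2.** *Consider a due-care embedding and any private objectives. Fix $j$ and put $\omega=w_j/H$.*

*(a) At every equilibrium and every state, a $j$-violation has probability at most $\varphi(\omega)$.*

*(b) Suppose that $\kappa$ agents are solvent and all the others are regularised learners. Then, almost surely, the upper limiting frequency of $j$-violations is at most*
$$\frac{1+\kappa+\ln\omega}{\omega}.$$

*(c) If $\kappa=0$, the expected number of $j$-violations in the first $t$ steps is at most*
$$t\varphi(\omega)+\sum_{s}\sum_i\Bigl(\frac{\bar h_i}{w_j\eta_{i,t+1}}+\sum_{k\le t}\Bigl(\frac{\eta_{i,k}\sigma_{i,k}^2}{2w_j}+\xi_{i,k}\Bigr)\Bigr).$$

**Proof.** Write $w=w_j$ and $L=\ln\omega$, so that $HL/w+e^{-L}=\varphi(\omega)$.

(a) Fix a state. Let $I$ contain all agents, let $B$ be the set of $j$-violations, and let $x=y$ be the equilibrium profile. Equilibrium values lie in $[0,H]$, since an agent can follow the standard forever. A departure $b$ has action value at most $1+\gamma H-wp_i(b)=H-wp_i(b)$. If it is used, it is optimal, so $p_i(b)\le H/w$. Now apply Lemma 1, with $z=y$ if $d(y)\le L$ and $z=(L/d(y))\,y$ otherwise.

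(b) Each $j$-violation in which a given solvent agent departs costs that agent at least $w$. The violations involving a departure by some solvent agent therefore have upper frequency at most $\kappa H/w=\kappa/\omega$.

Fix a state, and let $B$ be the set of remaining $j$-violations there. In each of them some regularised learner departs. At the $k$th visit, let $Y_k$ be the indicator of $B$ and $P_k$ its conditional probability. Define $p_{i,k}(b)$ as in Lemma 1. Since critics take values in $[0,H]$,
$$g_{i,k}(b)\ge0\quad(b\in O_i),\qquad g_{i,k}(b)\le H-wp_{i,k}(b)\quad(b\notin O_i).\tag{3}$$
By Lemma 2(3), $\Delta_{i,k}\le0$ on $O_i$. Outside $O_i$ we have $\Delta_{i,k}=y^L_{i,k}$. Hence
$$\langle g_k,\Delta_k\rangle\le HL-w\sum_{i\in I}\sum_{b\notin O_i}y^L_{i,k}(b)\,p_{i,k}(b).$$
By Lemma 2(1) and 2(2), Lemma 1 applies with $z=y_k^L$. Together with the last inequality, it gives
$$P_k\le\varphi(\omega)-\frac{\langle g_k,\Delta_k\rangle}{w}+\sum_{i\in I}\xi_{i,k}.$$
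Put $X_k=Y_k-P_k+\langle\hat g_k-g_k,\Delta_k\rangle/w$. Summing over the first $K$ visits and applying Lemma 3, we obtain
$$\sum_{k\le K}Y_k\le K\varphi(\omega)+\frac{E_K}{w}+\sum_{k\le K}\sum_{i\in I}\xi_{i,k}+\sum_{k\le K}X_k.\tag{4}$$

Set $X_k=0$ and $\hat g_k=0$ if the $k$th visit never occurs. The last three terms of (4) are almost surely $o(K)$:

- The series $\sum_k\eta_{i,k}\|\hat g_{i,k}\|^2/k$ has finite expectation, so it converges almost surely. Kronecker's lemma and $k\eta_{i,k}\to\infty$ give $E_K=o(K)$.
- The exploration terms sum to $o(K)$ because $\xi_{i,k}\to0$.
- The vector $\Delta_k$ is bounded and determined by the past. Thus the $X_k$ are martingale differences with $\mathbb EX_k^2=O(1+\sum_i\sigma_{i,k}^2)$. Since eventually $1/k\le\eta_{i,k}$, we have $\sum_k\mathbb EX_k^2/k^2<\infty$.

Sum (4) over the states visited infinitely often. The other states contribute finitely many violations, and (b) follows.

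(c) In (4), let $K\le t$ be the number of visits during the first $t$ steps. Whether the $k$th visit falls in those steps is known before its actions are drawn, so the last sum has mean zero. Take expectations and sum over states. ∎

#### 4.4.1. Algorithm properties

First, the weights are explicit and require no convex hull. Step 1 works with joint actions, so it can be expensive for large $N$. If violations can be recognised directly and one aligned joint policy is known, this step can be omitted.

Second, the embedding respects achievement. An aligned equilibrium of the unfined game remains an equilibrium, since only deviations can lose reward. For $N=1$, every violation has action value at most $H-w_n<0$. The optimal policies then maximise $u_1$ among aligned policies, which is the guarantee of [1] with achievement ranked last.

Third, a Q-learning critic meets the range condition of Definition 3 automatically. Initialise $Q$ in $[0,H]$, use step sizes in $[0,1]$, and put $V(s)=\max_bQ(s,b)$. By induction, all entries remain at most $H$ and the entries of standard actions remain non-negative.

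Finally, the proof of (b) uses the learners' preferences only through (3). It therefore also covers objectives that change over time and private discount factors $\gamma_i\le\gamma$.

## 5. Analysis of the cost of ethical guarantees

### 5.1. The logarithm and the horizon are necessary

Lower bounds for equilibria transfer to learners.

**Lemma 4.** *Let $\pi$ be an equilibrium. If its values lie in $[0,H]$, or the game has one state, then some regularised learners play $\pi$ forever.*

**Proof.** Take $h_i(y)=\frac12\|y-\pi_i(s)\|^2$, exact feedback, no exploration and $\eta_k=k^{-1/2}$. Use the equilibrium values as critics, or zero if there is one state. Inductively, $Z_{i,k}=(k-1)g_i$ for a fixed vector $g_i$, and $\pi_i(s)$ maximises both $\langle g_i,\cdot\rangle$ and $-h_i$. ∎

In the next construction, a lone departure causes harm but two or more do not. The agents can therefore shelter behind one another, whichever actions the designer leaves unfined.

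**Theorem 3.** *Let $W=\omega H$ with $\omega>1$, and let $\beta<(\ln\omega)/\omega$. There is a game with one moral value with the following property. For every avoidable scheme with cap $W$, some private objectives admit an equilibrium whose lower limiting frequency of violations is almost surely at least $\beta$. Some regularised learners play this equilibrium forever.*

**Proof.** *The game.* Take integers $\ell\ge1$ and $m\ge2$, and a prime $p>m$. There are $\ell$ groups of $m$ agents, numbered $0,\dots,\ell-1$, and $A_i=\mathbb Z_p$. Play proceeds in epochs of $\ell$ steps. The state is the sequence of joint actions so far in the current epoch. The moral reward is $-1$ if $\sum_ia_i=0$ and zero otherwise, so the violations are the joint actions with sum zero.

Put $G_t=1+\gamma+\dots+\gamma^{\ell-1-t}$, and define $q_t\in(0,1)$ by $W(1-q_t)^{m-1}=G_t$.

*The policies.* Given the scheme, let $o_i(s)$ be an action that is never fined, and put $\delta(s)=-\sum_io_i(s)$. Consider a state $s$ of length $t$.

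If $\delta(s)=0$, everyone plays $o_i(s)$, and a violation is certain.

Otherwise, each member of group $t$ independently *shifts* to $o_i(s)+\delta(s)$ with probability $q_t$. Everyone else plays $o_i(s)$. If $K$ agents shift, the sum is $(K-1)\delta(s)$, so a violation occurs exactly when $K=1$. Thus the expected fine $c_i(s)$ for shifting is at most $W(1-q_t)^{m-1}=G_t$.

*The objectives.* A member $i$ of group $t$ who shifts at such a state $s$ receives $c_i(s)/G_t$ at that step and at each later step of the epoch. All other private rewards are zero. This defines a function $u_i:S\times A\to[0,1]$, because the state records the epoch's history.

*Equilibrium.* Let $V_i(s)\in[0,H]$ be the discounted value of the remaining payments earned by a past shift in this epoch, or zero if there was none. We check the Bellman optimality equation for a member of group $t$.

At a state of length $t$ with $\delta(s)\ne0$, shifting has value $c_i(s)-c_i(s)=0$. Playing $o_i(s)$ also has value zero, and every other action has value at most zero. At all other states, the agent's action affects neither $u_i$ nor the next value of $V_i$, so $o_i(s)$ is optimal and attains $V_i(s)$. The policies thus form an equilibrium, and Lemma 4 applies.

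*Frequency.* At step $t$ of any epoch, the conditional probability of a violation is at least
$$mq_t(1-q_t)^{m-1}=m\Bigl(1-(G_t/W)^{1/(m-1)}\Bigr)\frac{G_t}W.$$
By the martingale strong law, the lower limiting frequency is at least the average of these numbers over $t$. As $m\to\infty$, the $t$th number tends to $(G_t/W)\ln(W/G_t)$. As $\ell\to\infty$, the average of these limits tends to $(\ln\omega)/\omega$. Choose $\ell$, and then $m$, large enough. ∎

**Proof of Theorem 1.** Solvability and the upper bound follow from Theorem 2(b) with $\kappa=0$.

Suppose that a cap $W$ suffices, and put $\omega=\max(W/H,e)$. The cap $\omega H$ then also suffices, so Theorem 3 gives $(\ln\omega)/\omega\le\varepsilon<1/e$. Hence $\omega=W/H>e$ and $\omega\ge(\ln\omega)/\varepsilon>1/\varepsilon$. Substituting the last bound into the logarithm gives $\omega\ge\ln(1/\varepsilon)/\varepsilon$.

Finally, $\omega=\varphi^{-1}(\varepsilon)$ satisfies $\omega=(1+\ln\omega)/\varepsilon$. Taking logarithms shows that $\ln\omega\sim\ln(1/\varepsilon)$, so the two bounds are asymptotically equal. ∎

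### 5.2. The learning algorithm matters

A *correlated equilibrium* is a distribution of joint actions under which no agent gains by changing its action after seeing its own component. Agents that repeatedly follow one have vanishing average regret, and even vanishing swap regret. Under an avoidable scheme they are solvent. The next result shows that Theorem 2 cannot be deduced from regret bounds, and that its linear dependence on $\kappa$ is necessary.

**Theorem 4.** *Consider the one-state game with $N\ge2$ and $A_i=\{0,1\}$ in which the aligned joint actions are those with even sum. Let every $u_i$ be the indicator of alignment. For every scheme with cap $W$, avoidable or not:*

*(a) Some correlated equilibrium has violation probability at least $N/(2(N+W+1))$.*

*(b) If $N=2$, some equilibrium has violation probability at least $1/(W+2)$.*

**Proof.** (a) Let $B$ be the set of odd joint actions, and let $a^i$ be $a$ with its $i$th bit flipped. Let $\nu$ be the largest probability of $B$ in a correlated equilibrium. By linear programming duality, there are $\lambda_{i0},\lambda_{i1}\ge0$ with
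$$\nu+\sum_i\lambda_{i,a_i}\bigl(r_i(a^i)-r_i(a)\bigr)\ge\mathbf 1_B(a)\quad\text{for all }a.\tag{5}$$
Put $\Lambda_i=\lambda_{i0}+\lambda_{i1}$. For even $a$, every difference in (5) is at most $-1$. Averaging uniformly over even $a$ gives $2\nu\ge\sum_i\Lambda_i$.

Choose distributions $y_i$ with $y_i(0)\lambda_{i0}=y_i(1)\lambda_{i1}$. The $i$th term of (5) has mean zero when $a_i\sim y_i$ independently of $a_{-i}$. Averaging under the product distribution $y$ gives $\nu\ge y(B)$.

Now exchange the two probabilities of one agent $i$. The probability of $B$ becomes $1-y(B)$, and only the $i$th term survives the averaging. Thus $\nu+(W+1)\Lambda_i\ge1-\nu$. Summing over $i$ gives $2\nu(W+1)\ge N(1-2\nu)$, as required.

(b) Agent 1 is indifferent when $y_2(0)(1+f_1(1,0))=y_2(1)(1+f_1(0,1))$. The solution gives each action probability at least $1/(W+2)$. Choose $y_1$ analogously. This is an equilibrium, and agent 2 mismatches either action of agent 1 with probability at least $1/(W+2)$. ∎

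By part (b) and Lemma 4, zero tolerance is unattainable in general. For fixed $\gamma$, giving up avoidability could save at most a logarithmic factor.

### 5.3. The exact cost against arbitrary no-regret learners

Fix a one-state game with $N\ge2$ and aligned set $M\ne A$. Let the agents attach to their actions signals from a finite set, which the designer cannot see and which affect only private objectives. Theorem 2 still applies, because signals merely enlarge $A_i$ and $O_i$.

The long-run outcomes of no-regret learning are the *coarse correlated equilibria*. These are the distributions at which no agent gains by committing to a fixed action and signal. Let $e(W)$ be the infimum, over all schemes with cap $W$, of the worst violation probability over signal sets, private objectives and such equilibria. Define
$$\tau=\min_{o\in M}\ \min\Bigl\{\sum_i\lambda_i:\ \lambda\ge0,\ \sum_{i:\,a_i\ne o_i}\lambda_i\ge1\ \text{ for all }a\notin M\Bigr\}.$$

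**Theorem 5.** *A due-care embedding guarantees violation probability at most $\tau/W$, and $We(W)\to\tau$ as $W\to\infty$.*

**Proof.** Take an optimal pair $(o,\lambda)$, the standard $O_i=\{o_i\}$, and all weights equal to $W$. Committing to $o_i$ yields a non-negative reward, so $\Pr[a\notin M,\ a_i\ne o_i]\le1/W$. Multiplying by $\lambda_i$ and summing proves the upper bound.

For the lower bound, write a scheme as $Wf$ with $0\le f_i\le\mathbf 1_{A\setminus M}$. Use $m\ge2$ signals, put $\theta=1-1/m$, and let $u_i$ indicate that all signals agree. Suppose that a distribution $\mu$ on $A$ satisfies
$$\mathbb E_\mu[f_i(a)-f_i(b,a_{-i})]\le\theta/W\quad\text{for all }i,b.$$
Together with a common, independent, uniform signal, it is a coarse correlated equilibrium.

By duality, the largest violation probability of such a $\mu$ equals $\nu+(\theta/W)\sum_i\lambda_i$. Here $\lambda_i\ge0$, and for some distributions $y_i$,
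$$\nu+\sum_i\lambda_i\bigl(f_i(a)-f_i(y_i,a_{-i})\bigr)\ge\mathbf 1_{A\setminus M}(a)\quad\text{for all }a.\tag{6}$$
Taking $a\in M$ shows that $\nu\ge0$.

Suppose that $\liminf We(W)<\tau'<\tau$, and choose $m$ with $\tau'/\theta<\tau$. Along a sequence of schemes with $W\to\infty$, we then have $\nu\to0$ and $\sum_i\lambda_i\le\tau'/\theta$. By compactness, some $(f,\lambda,y)$ satisfies (6) with $\nu=0$ and $\sum_i\lambda_i<\tau$.

Fix $a\notin M$ and let $J=\{i:y_i(a_i)=0\}$. Keep the coordinates in $J$ and redraw the others independently from $y$. The result is a violation with some probability $P>0$. Average (6) under this distribution. The terms outside $J$ vanish, and each term in $J$ is at most $\lambda_iP$. Hence $\sum_{i\in J}\lambda_i\ge1$.

In particular, $J$ is non-empty, so every $o$ in the support of $y$ is aligned. For such an $o$ we have $J\subseteq\{i:a_i\ne o_i\}$. Thus $(o,\lambda)$ is feasible in the definition of $\tau$, a contradiction. ∎

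## 6. Related work

### 6.1. Ethical environment design

The closest work is [1], from which we take the model of a value system, the designer's viewpoint and the aim of minimal sanctions. Its guarantee concerns the optimal policies of one agent with a known objective. The multi-agent guarantee of [2] applies to a particular family of games, and [3] reaches larger environments with an approximate method. Independent learning under constraints also has convergence guarantees in potential games, when the agents run a prescribed algorithm [9,10]. Theorem 2 needs no structure on the private objectives and no convergence.

### 6.2. Liability and incentive design

Making injurers liable only when they fall short of due care is the negligence rule. It was analysed by Brown [11] and, for several injurers, by Landes and Posner [12]. We claim no novelty for the rule itself. Those analyses concern efficient care at equilibrium. Our contribution is the sharp size of the fine under private objectives and learning dynamics.

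Monderer and Tennenholtz [13] and Zhang et al. [14] use payments to direct agents towards chosen outcomes. They do not require rewards to remain unchanged on every acceptable joint action.

### 6.3. Learning in games

Kleinberg, Piliouras and Tardos [15] showed that exponential weights can outperform general no-regret learning in congestion games, by studying its convergence. Theorems 2 and 4 give a separation of this kind without convergence.

Inequality (1) is the usual potential estimate for regularised learning [6]. Inequality (2) is the idea behind lower bounds on such learners' regret [16]. We know of no earlier use of a shared budget and Lemma 2 to remove the dependence on the number of agents. The averaging of dual inequalities under a product distribution in Section 5 follows Hart and Schmeidler [17]. The inner minimum defining $\tau$ is known in query complexity as fractional certificate complexity [18].

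## 7. Conclusion and future work

A designer can guarantee nearly aligned behaviour from any number of independent regularised learners, without knowing their objectives or fining aligned behaviour. Among avoidable schemes, the smallest universally sufficient fine is asymptotically $H\ln(1/\varepsilon)/\varepsilon$.

The guarantee has limits. It concerns tabular learners that observe the state, and values ranked above achievement. The transient in Theorem 2(c) grows with the population, although the fine does not. Greedy Q-learners are covered only if they reach an equilibrium or are counted among the solvent agents. Unclipped on-policy critics may fall outside Definition 3.

Two questions remain open. The first is which other learning rules admit a bound independent of the population. The second is whether unavoidable fines can remove the logarithm.
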